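\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Multiscale Invariant Filtering on $SE(3)$ for Serial Rigid
Manipulators: Global Mean-Square Bounds without Exponential Growth in
Link Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomised causal filter is constructed for a fixed-base chain of $n$
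revolute links of length at most $\ell$, each carrying an encoder and an
IMU with independent Gaussian noise of known covariance. Information moves
only from base to tip, and one step costs $O(n)$ operations. Mean-square
bounds are proved for the nonlinear error, with no initial estimate and no
observability hypothesis. Let $\sigma_e\le1$ be the encoder noise and
$\sigma_g\le\sigma_e$ the gyroscope angle noise per step. Suppose that the
gyroscopes are of integrating type, that the motion is independent of the
sensor noise, and that $\log(n+1)\le c/(\sigma_e\sigma_g)$. With scalar
weights computed offline, the mean-square tip position error after $k$
samples is then at most
$C(n\ell)^2\min\{1,\sigma_e\sigma_g+\sigma_e^2n/k\}$, for absolute constants
$c,C$. In steady state this depends on the reach $n\ell$ but not otherwise
on the number of links. On a planar chain, no estimator using the same
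measurements has a smaller worst-case error, up to a factor independent of
$n$ and $k$. Allowing feedback and arbitrary $n$ costs at most a
logarithmic factor, and point-sampled gyroscopes add an
integration-error term that is polynomial in $n$.
\end{abstract}

\section{Introduction}

Pose estimation for a serial manipulator must contend with accumulation. An
error at one joint displaces every later link, through a lever arm that may
be as long as the arm itself. A useful guarantee for a long chain therefore
has to say how the error depends on the number of links. It must also
survive the nonlinearity of $SE(3)$, since Gaussian noise eventually leaves
any neighbourhood in which a linearisation is valid.

For one rigid body the theory is well developed. \citet{reif} bound the
error of the extended Kalman filter for small noise and small initial
error. \citet{barrau} prove local stability of the invariant extended Kalman
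filter (IEKF), and \citet{hashim} obtain semi-global mean-square boundedness
of a nonlinear pose filter. For kinematic trees, \citet{goffin} give a
group-affine model with invariant joint constraints. These works do not
quantify the effect of chain length.

The closest result is Theorem~2 of \citet{yaqubi}. For a cascade of
per-link IEKFs of linear total cost, it bounds the pose and twist error of
link $i$ by
\begin{equation}
 \E|\tilde\xi_{i,k}|^2\le c_ie^{-\alpha k}\,\E|\tilde\xi_{i,0}|^2
 +\sum_{j=1}^i\Big(\prod_{l=j+1}^i\bar\gamma_l^2\Big)\frac{\beta_j}{\alpha},
 \label{eq:old}
\end{equation}
where $\bar\gamma_l=(\ell+\sqrt{\ell^2+4})/2$ for a link of length $\ell$.
For comparable noise constants $\beta_j$, the residual is exponential in $i$
at fixed link length and at least linear in $i$ at fixed reach. The proof
discards the nonlinear remainder under a small-error hypothesis. It also
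assumes an observability condition that is shown below never to hold.

Error growth under composition of noisy poses was studied by \citet{wang}
and \citet{knuth}. Gyroscopes change that problem, because encoders relate
neighbouring links while gyroscopes relate neighbouring instants, so that
the data occupy a planar lattice. For vector-valued data on such a lattice
the optimal variance is logarithmic in distance \citep{barooah}.
Group-valued data were treated by \citet{abbe}, who prove long-range
recovery at small noise in dimension at least three and its impossibility
for $SO(2)$ in dimension two. No novelty is claimed here for the planar
logarithm itself. The questions specific to a manipulator are whether the
lattice can be exploited causally, from base to tip and at linear cost, and
what error is then attainable for the \emph{position} of the tip.

Four contributions are made, all for known geometry and independent Gaussian
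sensor noise. The first is a multiscale filter with linear cost and
base-to-tip information flow~(C1). Its coarsening step adapts the covariant
block average of \citet{balaban} from lattice gauge theory. The second is a
replacement for~\eqref{eq:old}, proved for this filter, which is global and
polynomial in link count and which permits feedback~(C2). The third is the
removal of the logarithm from the position bound, for motion independent of
the sensor noise and chains up to a length exponential in the inverse noise
variance~(C3). The fourth is a lower bound for all estimators that use the
same measurements~(C4). It matches (C3) at every time when the gyroscopes
are integrating and no noisier per step than the encoders.

Sections~\ref{sec:problem} and~\ref{sec:obs} set out the system and its
sensors. The filter is defined in Section~\ref{sec:filter} and its error is
derived in Section~\ref{sec:error}. The upper bounds are proved in
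Section~\ref{sec:stab} and the lower bounds in Section~\ref{sec:lower}. The
appendices contain the per-level estimate and an extension to constant
gyroscope biases.

\section{Problem Statement and Preliminaries}
\label{sec:problem}

\subsection{System Description and Notation}

Write $\Exp(a)=\exp([a]^\times)$ for $a\in\mathbb R^3$, and $\Log$ for its
local inverse. The pose $g_i=(R_i,p_i)\in SE(3)$ of link $i$ satisfies
\begin{equation}
 R_i=R_{i-1}S_i\Exp(q_iz_i),\qquad p_i=p_{i-1}+R_{i-1}r_i,\qquad
 R_0=I,\quad p_0=0 .
\end{equation}
The rotations $S_i$, unit axes $z_i$ and offsets $r_i$ are known, and
$|r_i|\le\ell$. The body twist is $V_i=(\omega_i,v_i)$. A second subscript
$k$ refers to the time $t_k=k\dt$.

Euclidean and Frobenius norms are written $|\cdot|$, and
$\|X\|_p=(\E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute
constants whose values may change between occurrences.

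Let $\vartheta_i\in[0,\pi]$ be the angle of $\hat R_iR_i^\top$. It is
comparable to $|\hat R_iR_i^\top-I|$. The error in~\eqref{eq:old} is
$\tilde\xi_i=(\log(\hat g_i^{-1}g_i)^\vee,V_i-\hat V_i)$. The inverse left
Jacobian of $SO(3)$ has operator norm at most $\pi/2$, so
\begin{equation}
 |\tilde\xi_i|^2\le\vartheta_i^2+\tfrac{\pi^2}{4}|\hat p_i-p_i|^2
 +|\hat V_i-V_i|^2 .
 \label{eq:xi}
\end{equation}

Let $\Pi(M)$ be a measurably chosen rotation nearest to the matrix $M$. Fix
a small absolute $c_0>0$. On $|M-I|\le2c_0$ this rotation is unique and
analytic in $M$, and $\Pi(aOMO')=O\Pi(M)O'$ for $a>0$ and $O,O'\in SO(3)$.
Moreover $[\Log\Pi(I+S)]^\times=\frac12(S-S^\top)+O(|S|^2)$.

A random rotation $P$ is \emph{isotropic} if $OPO^\top$ has the law of $P$
for every $O\in SO(3)$. Its mean is then a scalar matrix $\gamma I$, and
\begin{equation}
 \E|P-I|^2=6(1-\gamma),\qquad \E|P-\E P|^2=3(1-\gamma^2).
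 \label{eq:iso}
\end{equation}

\subsection{The Per-Link Observability Condition}

\begin{proposition}
The observability Gramian in Assumption~2 of \citet{yaqubi} is singular for
every link, every trajectory and every window.
\end{proposition}

\begin{proof}
The Gramian is formed from
\[
 \mathbf F=\begin{bmatrix}-\mathrm{ad}_{\hat V_i}&I_6\\0&*\end{bmatrix},
 \qquad
 \mathbf H=\begin{bmatrix}0&I_6\\(z_i^\top,0)&0\end{bmatrix},
\]
and each one-step transition matrix is a power series in $\mathbf F$. The
matrix $\mathbf F$ maps a pure translation error $(0,\rho,0,0)$ to
$(0,-\hat\omega_i\times\rho,0,0)$. These errors thus form an invariant
subspace of dimension three, on which $\mathbf H$ vanishes.
\end{proof}

A bound on position must therefore use the attachment of the chain to its
base, as the filter below does.

\subsection{Probabilistic Tools}

Let $X_e$ be independent and centred, and let $\sum_ew_e^2\le1$. Two standard
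inequalities of Hoeffding and Bernstein type are used
\citep[Ch.~2]{vershynin}. Hypotheses and conclusions range over all
$p\ge1$:
\begin{align}
 \|X_e\|_p\le a\sqrt p&\ \Longrightarrow\
 \Big\|\sum w_eX_e\Big\|_p\le Ca\sqrt p,\label{eq:hoef}\\
 \|X_e\|_p\le ap,\ \ \E X_e^2\le v\le4a^2&\ \Longrightarrow\
 \Big\|\sum w_eX_e\Big\|_p\le C\sqrt{vp}+C\frac{a^3p}{v}\max_e|w_e| .
 \label{eq:bern}
\end{align}
For the second, expansion of the exponential gives
$\E e^{tX_e}\le e^{vt^2}$ for $|t|\le cv/a^3$, and Chernoff's bound applies.
Vectors are treated by coordinates.

Next let $f,f'$ be functions of independent groups
$\zeta_1,\zeta_2,\dots$ of variables. Write $f^{(s)}$ for the value of $f$
when $\zeta_s$ is replaced by an independent copy. The Doob martingale
increments of $f$ are $\E[f-f^{(s)}\mid\zeta_1,\dots,\zeta_s]$. Their
orthogonality gives the following form of the inequality of \citet{efron}:
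\begin{equation}
 |\Cov(f,f')|\le\sum_s\|f-f^{(s)}\|_2\,\|f'-f'^{(s)}\|_2 .
 \label{eq:ES}
\end{equation}

\section{Stochastic Observation Model}
\label{sec:obs}

\subsection{Sensors and Admissible Motions}

\begin{assumption}
\label{ass}
The joint angles have $C^1$ paths adapted to a filtration
$(\mathcal F_t)$. For $k\ge1$ the measurements are
\begin{equation}
 y^{\rm enc}_{i,k}=q_{i,k}+n_{i,k},\qquad
 y^{\rm IMU}_{i,k}=V_{i,k}+\eta_{i,k}.
 \label{eq:meas}
\end{equation}
The noises of step $k$ are centred Gaussian, mutually independent,
$\mathcal F_{t_k}$-measurable and independent of $\mathcal F_{t_k-}$. Their
known covariances are $\sigma_{{\rm enc},i}^2\le\sigma_e^2\le1$ and
$N_i=\mathrm{diag}(N_{\omega,i},N_{v,i})$, with
$N_{\omega,i}\preceq\sigma_\omega^2I$.
\end{assumption}

Equation~\eqref{eq:meas} is the observation model of \citet{yaqubi}. No
dynamic model is imposed, so disturbance wrenches and feedback from the
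estimates are both allowed. The motion is called \emph{exogenous} if it is
independent of all sensor noise and of the randomisation in the filter. Put
$\sigma_g=\sigma_\omega\dt$. Rotation increments are obtained in one of two
ways.
\begin{itemize}
\item[(S)] \emph{Point-sampled gyroscopes.} Only~\eqref{eq:meas} is
available.
\item[(I)] \emph{Integrating gyroscopes.} The increments are computed from
the signal $dy_i=\omega_i\,dt+(N_{\omega,i}\dt)^{1/2}dW_i$, where the $W_i$
are independent $(\mathcal F_t)$-Brownian motions. The IMU sample
in~\eqref{eq:meas} then serves only as the twist estimate.
\end{itemize}

\subsection{Reduction to Isotropic Noise}

The filter first adds independent noise to its inputs. The resulting
symmetry prevents nonlinear terms from producing a systematic drift along
the chain.

\textbf{Encoder.} Let $\mathsf X_z$ be the left-invariant vector field on
$SO(3)$ generated by $z$. Let $\mathsf L$ be the sum of $\mathsf X_z^2$ over
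an orthonormal basis. Denote by $\mathsf H_s$ the time-one law of the
diffusion started at $I$ with generator $s^2\mathsf L/2$. Draw
$\Omega_{i,k}$ from the time-one law for the generator
$(\sigma_e^2\mathsf L-\sigma_{{\rm enc},i}^2\mathsf X_{z_i}^2)/2$, and set
\[
 Y^e_{i,k}=S_i\Exp(y^{\rm enc}_{i,k}z_i)\,\Omega_{i,k}.
\]

\textbf{Gyroscope.} Add Gaussian noise so that $N_{\omega,i}$ becomes
$\sigma_\omega^2I$. In model (S), put
$Y^g_{i,k}=\Exp(\dt(\omega_{i,k}+\eta))$, where $\omega_{i,k}+\eta$ is the
resulting reading. In model (I), let $Y^g_{i,k}$ be the value at $t_k$ of the
Stratonovich solution of $dY=Y[\circ\,dy_i]^\times$, $Y(t_{k-1})=I$.

Express the errors of these inputs in the inertial frame:
\[
 Z^e_{i,k}=R_{i-1,k}Y^e_{i,k}R_{i,k}^\top,\qquad
 \bar Z^g_{i,k}=R_{i,k-1}Y^g_{i,k}R_{i,k}^\top .
\]
Put $Z^g_{i,k}=\bar Z^g_{i,k}$ in model (I) and
$Z^g_{i,k}=\Exp(\dt R_{i,k}\eta)$ in model (S).

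\begin{lemma}[Isotropic Inputs]
\label{lem:inputs}
The rotations $Z^e_{i,k},Z^g_{i,k}$ are independent and isotropic, and their
laws do not depend on the motion. They are independent of the motion if it
is exogenous. For $p\ge1$,
\[
 \E Z^e_{i,k}=e^{-\sigma_e^2}I,\qquad
 \|Z^e_{i,k}-I\|_p\le C\sigma_e\sqrt p,\qquad
 \|Z^g_{i,k}-I\|_p\le C\sigma_g\sqrt p .
\]
\end{lemma}

\begin{proof}
The Laplacian $\mathsf L$ is bi-invariant and commutes with
$\mathsf X_{z_i}$. Hence $\Exp(n_{i,k}z_i)\Omega_{i,k}$ has the isotropic law
$\mathsf H_{\sigma_e}$. Its conjugate by $R_{i,k}$ is $Z^e_{i,k}$, which
therefore has that law conditionally on $\mathcal F_{t_k-}$. The same
argument covers $Z^g_{i,k}$ in model (S).

In model (I), the process $Z=R_{i,k-1}YR_i^\top$ solves
$dZ=\sigma_\omega\sqrt{\dt}\,Z[\circ\,dW_i']^\times$ with $dW_i'=R_i\,dW_i$.
By L\'evy's characterisation the $W_i'$ are independent
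$(\mathcal F_t)$-Brownian motions. Given $\mathcal F_{t_{k-1}}$, the
$Z^g_{i,k}$ are thus independent with law $\mathsf H_{\sigma_g}$.
Conditioning in chronological order proves joint independence. An exogenous
motion may be conditioned on throughout.

The diffusion defining $\mathsf H_s$ has It\^o form
$dZ=sZ[dW]^\times-s^2Z\,dt$. This gives the mean. It also gives the moment
bound, since each entry of the martingale part has quadratic variation at
most $s^2$. In model (S), use $|\Exp(a)-I|\le\sqrt2|a|$.
\end{proof}

\subsection{Effective Noise and Integration Error}

The filter has one integer parameter $\tau\ge1$. Define
\begin{equation}
 \sigma^2=\sigma_e^2/\tau+\sigma_g^2\tau,\qquad
 \Gamma_j(a,a')=Z^g_{j,a+1}\cdots Z^g_{j,a'},
\end{equation}
and define $\bar\Gamma_j$ likewise from $\bar Z^g$. The \emph{integration
error} is
\begin{equation}
 \epsilon_{i,k}=\max\|\bar\Gamma_j(a,a')-\Gamma_j(a,a')\|_2 ,
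\end{equation}
where $j\le i$, $\max(0,k-5i\tau)\le a\le a'\le k$ and $a'-a\le\tau$. In model
(I) it is zero. In model (S),
\[
 \epsilon_{i,k}\le C\tau\max_{j\le i,\,a\le k}
 \Big\|\int_{t_{a-1}}^{t_a}|\omega_j(t)-\omega_{j,a}|\,dt
 +\sigma_g\dt\,|\omega_{j,a}|\Big\|_2 .
\]
Indeed, the angle between two rotation paths with a common starting point
is at most the integral of the norm of the difference of their body
velocities. This bounds the angle between $R_{j,a-1}^\top R_{j,a}$ and
$\Exp(\dt\,\omega_{j,a})$ by the integral above. It also bounds the angle
between $\Exp(x+y)$ and $\Exp(x)\Exp(y)$ by $|x||y|/2$.

\section{Multiscale Filter Synthesis}
\label{sec:filter}

Each level $h\ge0$ of the filter uses a copy of the lattice
$\mathbb Z\times\{1,2,\dots\}$. Columns follow the chain and rows follow
time. An edge $xy$ carries a rotation $Y^h_{xy}=(Y^h_{yx})^\top$. Columns
with index at most zero represent the base, and edges within them carry
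$I$. The ordered product along the path from $x$ to $y$ that moves first
along the chain and then in time is written $Y^h[x,y]$.

\subsection{Preintegration and Coarsening}

Let $G_{i,k}=Y^g_{i,1}\cdots Y^g_{i,k}$ and $G_{0,k}=I$. At level zero the
time edges carry $I$, and the chain edges carry
\begin{equation}
 Y^0_{(i-1,b),(i,b)}=\Pi\Big(\sum_{(b-1)\tau<k\le b\tau}
 G_{i-1,k}Y^e_{i,k}G_{i,k}^\top\Big).
 \label{eq:pre}
\end{equation}
A vertex $X$ of level $h+1$ stands for the block
$\mathcal B(X)=2X-\{0,1\}^2$ of level $h$. For $d\in\{(1,0),(0,1)\}$, set
\begin{equation}
 Y^{h+1}_{X-d,X}=\Pi\Big(\frac14\sum_{x\in\mathcal B(X)}
 Y^h[2X-2d,x-2d]\;Y^h[x-2d,x]\;Y^h[2X,x]^\top\Big).
 \label{eq:coarse}
\end{equation}
This averages four routes between the corners of two adjacent blocks, in
the manner of \citet{balaban}.

\subsection{Reconstruction}

For $x=(a,b)$ with $a\ge0$, define
\begin{equation}
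 \hat F^h_x=\begin{cases}
 I,&a=0,\\
 \hat F^h_{(a-1,1)}\,Y^h_{(a-1,1),(a,1)},&a\ge1,\ b=1,\\
 \hat F^{h+1}_X\,Y^h[2X,x],\quad X=\lfloor x/2\rfloor,&a\ge1,\ b\ge2.
 \end{cases}
 \label{eq:recon}
\end{equation}
For $k\ge\tau$ the estimates are
\begin{equation}
 \hat R_{i,k}=\hat F^0_{(i,\lfloor k/\tau\rfloor)}G_{i,k},\qquad
 \hat p_{i,k}=\hat p_{i-1,k}+\lambda_{i-1,k}\hat R_{i-1,k}r_i,\qquad
 \hat V_{i,k}=y^{\rm IMU}_{i,k},
 \label{eq:out}
\end{equation}
with $\hat p_{0,k}=0$. For $k<\tau$ the same formulas are used with $k$ in
place of $\tau$, which needs only the running sums in~\eqref{eq:pre}.

The \emph{unit weights} are $\lambda_{j,k}=1$. The \emph{calibrated weights}
are $\lambda_{j,k}=1/\max\{\frac12,\gamma^*_{j,k}\}$, where $\gamma^*_{j,k}$
is the value of $\frac13\E\tr\hat R_{j,k}$ for the pure-noise inputs
$Y^e=Z^e$, $Y^g=Z^g$. They undo the shrinkage of the mean of a random
rotation, as does the normalisation of path products in \citet{abbe}. They
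depend on neither the geometry nor the motion, and so form an offline gain
schedule.

\begin{proposition}[Cost and Information Flow]
The estimate of link $i$ at step $k$ uses only data of links $j\le i$ up to
$t_k$. Given the inputs $Y^e,Y^g$ and the weights, each step takes $O(n)$
operations on $3\times3$ matrices, and $O(n)$ matrices are stored.
\end{proposition}

\begin{proof}
Assign the vertex $(a,b)$ of level $h$, and the edges ending there, to link
$2^ha$ and step $2^hb\tau$. No quantity on the right of
\eqref{eq:pre}--\eqref{eq:out} belongs to a later link or step than the
quantity on the left. One sweep from the base therefore suffices, with each
link computing its edges in increasing and its frames in decreasing order
of level. Only the last four rows of each level are needed, and the levels
have at most $\sum_hn2^{-h}=2n$ columns in total.
\end{proof}

Unlike the IEKF cascade, the filter passes some messages between
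non-adjacent links. The computation and storage of calibrated weights are
not included in the count.

\section{Geometric Error Dynamics}
\label{sec:error}

\subsection{Error Recursion across Levels}

An \emph{edge field} $A$ assigns vectors $A_{xy}=-A_{yx}\in\mathbb R^3$ to the
edges. Its sum along the path from $x$ to $y$ is $A[x,y]$. For a coarse edge
$E=(X-d,X)$, let $|A|_E$ be the Euclidean norm of $A$ on the ten edges inside
$\mathcal B(X-d)\cup\mathcal B(X)$. Put
\[
 (QA)_E=\frac14\sum_{x\in\mathcal B(X)}A[x-2d,x],\qquad
 \varphi_X(A)=\frac14\sum_{x\in\mathcal B(X)}A[2X,x].
\]

\begin{lemma}[One Coarsening Step]
\label{lem:step}
For $|A|_E\le c$ there is an analytic map $\Psi_E(A)=(QA)_E+O(|A|_E^2)$, with
$\Psi_E(OA)=O\Psi_E(A)$ for $O\in SO(3)$, having the following property. If
$Y^h_{xy}=F_x^\top\Exp(A_{xy})F_y$ on those ten edges, for some rotations
$F_x$, then
\begin{equation}
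 Y^{h+1}_E=F'^{\top}_{X-d}\Exp(\Psi_E(A))F'_X,\qquad
 F'_X=\Exp(-\varphi_X(A))F_{2X}.
 \label{eq:frames}
\end{equation}
\end{lemma}

\begin{proof}
The intermediate frames cancel in~\eqref{eq:coarse}. Hence
$Y^{h+1}_E=F_{2X-2d}^\top\Theta F_{2X}$, where $\Theta$ is the right side
of~\eqref{eq:coarse} evaluated on $\Exp(A)$. Expansion gives
$\Log\Theta=\varphi_{X-d}+(QA)_E-\varphi_X+O(|A|_E^2)$. The map
$\Psi_E=\Log(\Exp(-\varphi_{X-d})\,\Theta\,\Exp(\varphi_X))$ has all the
stated properties.
\end{proof}

On positively oriented edges, $Q$ has nonnegative entries, row sums $2$ and
column sums at most $\frac12$. The entries $w_e$ of a row of $Q^j$ therefore
satisfy
\begin{equation}
 \sum_ew_e=2^j,\qquad\max_ew_e\le2^{-j},\qquad\sum_ew_e^2\le1 .
 \label{eq:weights}
\end{equation}
The norm of $Q$ is at most $\frac12$ on $\ell^1$ and, by Schur's test, at most
$1$ on $\ell^2$.

\subsection{Truncated Error Fields}

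Cut-offs are now introduced for the analysis; the filter does not use them.
Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$. For a small $\delta>0$, set
\[
 \mathcal N_E(A)=\chi(|A|_E/\delta)\,\big(\Psi_E(A)-(QA)_E\big),\qquad
 \mathcal T=Q+\mathcal N ,
\]
where a product is zero whenever its cut-off is zero. Let
$\mathcal N_E^{(2)}$ be the quadratic Taylor term of $\Psi_E$. With $C$
independent of $\delta$, the map $\mathcal N_E$ is $C\delta$-Lipschitz, and
\begin{equation}
 |\mathcal N_E(A)|\le C\min(|A|_E,\delta)^2,\qquad
 |\mathcal N_E(A)-\mathcal N^{(2)}_E(A)|\le C\delta^{-1}|A|_E^3 .
 \label{eq:N}
\end{equation}
Each fine edge enters at most four coarse edges. For small $\delta$ it
follows that
\begin{equation}
 |\mathcal TA-\mathcal TA'|_{\ell^1}\le\tfrac34|A-A'|_{\ell^1},\qquad
 |\mathcal TA-\mathcal TA'|_{\ell^2}\le2^{1/4}|A-A'|_{\ell^2}.
 \label{eq:lip}
\end{equation}

For the time edge and the chain edge of level zero that end at $(i,b)$,
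$i\ge1$, put respectively
\[
 M_e=\Gamma_i((b-1)\tau,b\tau),\qquad
 M_e=\frac{e^{\sigma_e^2}}{\tau}\sum_{(b-1)\tau<k\le b\tau}
 \Gamma_{i-1}(k,b\tau)^\top Z^e_{i,k}\Gamma_i(k,b\tau).
\]
Here $\Gamma_0=I$, and $M_e=I$ within the base. Define
\begin{equation}
 A^0_e=\chi(|M_e-I|/c_0)\Log\Pi(M_e),\qquad A^{h+1}=\mathcal TA^h .
\end{equation}
The first formula is globally Lipschitz in $M_e$, and every $A^h$ vanishes
within the base. A bar on a quantity means that $\bar Z^g$ replaces $Z^g$ in
its definition. The unbarred fields have two further properties.

\textbf{Centring.} Conjugating all the rotations $Z$ by one $O\in SO(3)$
preserves their joint law and replaces $A^h$ by $OA^h$. Thus $A^h$ and
$\mathcal N(A^h)$ have mean zero.

\textbf{Locality.} The \emph{cell} $(i,b)$ consists of $Z^e_{i,k}$ and
$Z^g_{i,k}$ for $(b-1)\tau<k\le b\tau$. It lies \emph{under} the vertex
$\lceil(i,b)/2^h\rceil$ of level $h$. By induction, $A^h_e$ and
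$\mathcal N_e(A^{h-1})$ depend only on the cells under the endpoints of $e$.
The edges of a level split into four matchings, and the variables in each
matching are independent. Hence \eqref{eq:hoef} and~\eqref{eq:bern} apply to
these fields, with larger constants.

\subsection{Product Form of the Attitude Error}

Fix $i$ and $k\ge\tau$, and put
\begin{equation}
 b=\lfloor k/\tau\rfloor,\qquad
 H=\min\{\lfloor\log_2b\rfloor,\lfloor\log_2i\rfloor+1\},\qquad
 m=\lfloor i/2^H\rfloor .
\end{equation}
Then $2^H\le2i$ and $m\le2i/b\le4i\tau/k$. For $1\le j\le i$ let
$x_h=\lfloor(j,b)/2^h\rfloor$. The vertex $x_H$ lies in column zero or in row
one. With $Z^h=\Exp(A^h)$, define
\[
 D^h_j=\Exp(-\varphi_{x_{h+1}}(A^h))\,Z^h[2x_{h+1},x_h],\qquad
 T_j=Z^H[(0,\lfloor b/2^H\rfloor),x_H].
\]
The product $T_j$ has at most $m$ factors. For $0\le h\le H$, set
\begin{equation}
 U^h_j=T_jD_j^{H-1}\cdots D^h_j,\qquad
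 L^h_j=D_j^{h-1}\cdots D_j^0\,\Gamma_j(b\tau,k),\qquad P_j=U^h_jL^h_j .
\end{equation}
The rotation $P_j$ does not depend on $h$. It is isotropic, as are its
partial products.

The factor $D_j^h$ involves only vertices in $x_h-\{0,1,2\}^2$. It therefore
depends only on cells at distance less than $2^{h+2}$ from $(j,b)$, in the
maximum norm. The factor $\Gamma_j(b\tau,k)$ depends only on the cell
$(j,b+1)$.

Call an edge of level $h\le H$ \emph{relevant} if it is not within the base
and all cells $(a,b')$ under its endpoints satisfy $a\le i$ and
$b-2^{H+1}<b'\le b$. Level $h$ has at most $Ci2^H4^{-h}$ relevant edges. Apart
from base edges, $P_j$ uses only relevant edges, and relevant edges are
computed only from relevant edges.

\begin{lemma}[Exact Error]
\label{lem:exact}
Suppose that $|\bar M_e-I|\le c_0$ on relevant edges of level zero, and that
$|\bar A^h_e|\le\delta/4$ on all relevant edges. Then
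$\hat R_{j,k}R_{j,k}^\top=\bar P_j$ for $1\le j\le i$.
\end{lemma}

\begin{proof}
No cut-off is active, since $\sqrt{10}\,\delta/4<\delta$. Put
$F_{j,a}=R_{j,a}G_{j,a}^\top$, so that
$F_{j,a}F_{j,a'}^\top=\bar\Gamma_j(a,a')$. Take $F^0_{(j,b')}=F_{j,b'\tau}$,
and $F^0=I$ in the base. Substitution in~\eqref{eq:pre} gives
$Y^0_{xy}=(F^0_x)^\top\Exp(\bar A^0_{xy})F^0_y$ on relevant chain edges. On
time edges both sides equal $I$.

Lemma~\ref{lem:step} extends this identity to every level, with frames
$F^h$ given by~\eqref{eq:frames}. The last line of~\eqref{eq:recon} then
yields
\[
 \hat F^h_{x_h}(F^h_{x_h})^\top
 =\hat F^{h+1}_{x_{h+1}}(F^{h+1}_{x_{h+1}})^\top\bar D^h_j,\qquad h<H .
\]
In column zero this reads $I=I$. The first two lines of~\eqref{eq:recon} give
$\hat F^H_{x_H}(F^H_{x_H})^\top=\bar T_j$. Finally, by~\eqref{eq:out},
$\hat R_{j,k}R_{j,k}^\top=\hat F^0_{x_0}(F^0_{x_0})^\top\bar\Gamma_j(b\tau,k)$.
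\end{proof}

\section{Stability and Boundedness Analysis}
\label{sec:stab}

The error is first bounded on each level, and the levels are then combined
along the chain.

\subsection{Per-Level Bound}

\begin{proposition}[Per-Level Moments]
\label{prop:level}
There are absolute constants $\delta,c_1,C_1$ such that \eqref{eq:lip} holds
and the following is true. If $\sigma^2(h+1)\le c_1$ and $K=C_1\sigma$, then
for all edges and all $p\ge1$,
\[
 \|M_e-I\|_p\le C\sigma\sqrt p,\qquad\|A^h_e\|_p\le K\sqrt p+K^2p .
\]
\end{proposition}

The proof is in Appendix~\ref{app:level}. An edge of level $h$ spans $2^h$
joints, yet its noise stays of order $\sigma$.

\subsection{Correlation along the Chain}

The next two lemmas assume, for a sufficiently small absolute $c_*$, that
\begin{equation}
 \sigma^2\big(\log(i+1)+i\tau/k\big)\le c_* .
 \label{eq:small}
\end{equation}
Then $\sigma^2(m+H+1)\le Cc_*$, and Proposition~\ref{prop:level} applies to
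all $h\le H$.

\begin{lemma}[Two-Link Covariance]
\label{lem:cov}
Assume~\eqref{eq:small}, and let $1\le j,j'\le i$. Then
$\E|P_j-I|^2\le C\sigma^2(m+H+1)$. The covariance of any entry of $P_j$ with
any entry of $P_{j'}$ is bounded in absolute value by
\begin{equation}
 C\sigma^2\Big(1+m+\log\frac{2i}{1+|j-j'|}\Big).
 \label{eq:cov}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Influence of a group of cells.}
Resample any set of cells at distance less than $2^{s+2}$ from $(j,b)$. At
most $C$ edges of level $s$ change, each by at most $C\sigma$ in $L^2$.
By~\eqref{eq:lip}, the $\ell^1$ change at level $h\ge s$ has $L^2$ norm at
most $C\sigma(3/4)^{h-s}$. Each $D^h_{j'}$ is a Lipschitz function of
boundedly many entries of $A^h$, and the factors of $T_{j'}$ belong to
distinct edges. Summing over levels gives, for every $j'$ and $s\le h\le H$,
\begin{equation}
 \Big\|\sum_{\text{factors of }U^h_{j'}}|\text{change of the factor}|\Big\|_2
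 \le C\sigma(3/4)^{h-s}.
 \label{eq:infl}
\end{equation}
A product of rotations changes by at most the sum of the changes of its
factors.

Let $\mathcal A_0$ contain the cells at distance less than $2$ from $(j,b)$.
For $1\le s\le H$, let $\mathcal A_s$ contain those at distance in
$[2^s,2^{s+1})$. Resampling $\mathcal A_s$ with $s\ge1$ does not affect
$\Gamma_j(b\tau,k)$ or any $D_j^h$ with $h\le s-2$. The other factors of $P_j$
are covered by~\eqref{eq:infl} at level $s-1$. For $\mathcal A_0$,
use~\eqref{eq:infl} at level zero together with
$\|\Gamma_j(b\tau,k)-I\|_2\le C\sigma$, which is~\eqref{eq:Gamma} below. In
each case, every partial product of $P_j$ changes by at most $C\sigma$ in
$L^2$.

\textbf{Step 2: One link.}
Let $P$ be an initial segment of the product $U^h_j$. Apply~\eqref{eq:ES}
with the following $m+H-h+1$ groups:
\begin{itemize}
\item the union $\mathcal A_0\cup\dots\cup\mathcal A_h$;
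\item each of $\mathcal A_{h+1},\dots,\mathcal A_H$;
\item for each $1\le a\le m$, the remaining cells under the vertex
$(a,\lfloor b/2^H\rfloor)$ of level $H$.
\end{itemize}
The first two kinds change $P$ by at most $C\sigma$ in $L^2$, by Step~1. So
does the third, which affects at most two factors, both in $T_j$. Writing
$\E P=\gamma I$ and using~\eqref{eq:iso} gives
\[
 1-\gamma^2\le C\sigma^2(m+H-h+1),
\]
so $|\gamma|\ge\frac12$. The empty product has $\gamma=1$, and appending a
factor changes $\gamma$ by at most $C\sigma<1$. Hence $\gamma$ remains
positive, so $1-\gamma\le1-\gamma^2$ and
\begin{equation}
 \E|U^h_j-I|^2\le C\sigma^2(m+H-h+1).
 \label{eq:U}
\end{equation}
The first assertion follows from $P_j=U^0_j\Gamma_j(b\tau,k)$.

\textbf{Step 3: Two links.}
For $|j-j'|<4$, use the first assertion and $2^H\le2i$. Otherwise, let $h$
be the largest integer with $h\le H$ and $2^{h+2}\le|j-j'|$. Write
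\[
 P_j=L_j^h+X_j,\qquad X_j=(U_j^h-I)L_j^h,
\]
and do the same for $j'$. All covariances below are entrywise.

The matrices $L^h_j$ and $L^h_{j'}$ depend on disjoint sets of cells, so
they are uncorrelated. By~\eqref{eq:U},
$|\Cov(X_j,X_{j'})|\le C\sigma^2(m+H-h+1)$.

For the mixed term, apply~\eqref{eq:ES} with the groups
$\mathcal A_0,\dots,\mathcal A_h$ and their complement. The complement does
not affect $L^h_j$. The group $\mathcal A_s$ changes $L^h_j$ by at most
$C\sigma$. It leaves $L^h_{j'}$ fixed, so by~\eqref{eq:infl} it changes
$X_{j'}$ by at most $C\sigma(3/4)^{h-s}$. Therefore
\[
 |\Cov(L^h_j,X_{j'})|\le C\sigma^2\sum_{s\le h}(3/4)^{h-s}\le C\sigma^2 .
\]
The other mixed term is symmetric. Since $H-h\le3+\log_2(2i/|j-j'|)$, this
proves~\eqref{eq:cov}.
\end{proof}

\subsection{Removal of the Cut-Offs}

\begin{lemma}
\label{lem:compare}
Under~\eqref{eq:small}, for $1\le j\le i$,
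\[
 \E|\hat R_{j,k}R_{j,k}^\top-P_j|^2\le C\big(\sigma^2+i^{5/2}\epsilon_{i,k}^2\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $|M_e-I|\le c_0/2$ and
$|A^h_e|\le\delta/8$ on the relevant edges. There are at most $Ci^2$ such
edges. Proposition~\ref{prop:level} and Markov's inequality with
$p=c/\sigma^2$ give
$\mathbb P(\mathcal G^c)\le Ci^2e^{-c/\sigma^2}\le C\sigma^2$, provided $c_*$
is small.

Let $\Xi^2$ be the sum of $|\bar M_e-M_e|^2$ over the relevant edges of level
zero. Then $\E\Xi^2\le Ci2^H\epsilon_{i,k}^2$. By~\eqref{eq:lip} and
locality, the $\ell^2$ norm of $\bar A^h-A^h$ on relevant edges is at most
$C2^{h/4}\Xi$. Consequently Lemma~\ref{lem:exact} applies on
$\mathcal G\cap\{2^{H/4}\Xi\le c\}$. The complement of this event has
probability at most $C\sigma^2+C2^{H/2}\E\Xi^2$.

Summing the changes of the factors, with the Cauchy--Schwarz inequality for
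$T_j$, also gives
\[
 |\bar P_j-P_j|\le C\sqrt{1+m}\;2^{H/4}\,\Xi
 +|\bar\Gamma_j(b\tau,k)-\Gamma_j(b\tau,k)| .
\]
The claim follows because rotations are bounded and
$(1+m)2^{H/2}\,i2^H\le Ci^{5/2}$.
\end{proof}

\subsection{Chained Bound}

\begin{theorem}[Global Chained Bound in Mean Square]
\label{thm:main}
Let Assumption~\ref{ass} hold, with gyroscope model (S) or (I). For
$\tau\ge1$, $k\ge1$ and $1\le i\le n$, put
\[
 \mathcal E_{i,k}=\sigma^2\Big(1+\frac{i\tau}{k}\Big)+i^{5/2}\epsilon_{i,k}^2 ,
\]
where $\epsilon_{i,k}=0$ in model (I). The filter
\eqref{eq:pre}--\eqref{eq:out} satisfies $\E|\hat V_{i,k}-V_{i,k}|^2=\tr N_i$
and the following bounds, with absolute constants $c,C$.
\begin{enumerate}
\item[(a)] For every admissible motion and either choice of weights,
\begin{align*}
 \E\vartheta_{i,k}^2&\le C\big(\mathcal E_{i,k}+\sigma^2\log(i+1)\big),\\
 \E|\hat p_{i,k}-p_{i,k}|^2&\le C(i\ell)^2\big(\mathcal E_{i,k}+\sigma^2\log(i+1)\big).
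\end{align*}
\item[(b)] For exogenous motion and unit weights,
\[
 \E|\hat p_{i,k}-p_{i,k}|^2\le C(i\ell)^2\big(\mathcal E_{i,k}+\sigma^4\log^2(i+1)\big).
\]
\item[(c)] For exogenous motion, calibrated weights and
$\sigma^2\log(i+1)\le c$,
\[
 \E|\hat p_{i,k}-p_{i,k}|^2\le C(i\ell)^2\,\mathcal E_{i,k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The twist identity is immediate from~\eqref{eq:meas}.

\textbf{Reductions.}
For $k<\tau$ the estimate is that of the filter with parameter $k$, whose
effective variance is $\sigma_e^2/k+\sigma_g^2k\le\sigma^2\tau/k$. Part (a)
for that filter and $\log(i+1)\le i$ imply all three parts. Assume therefore
that $k\ge\tau$.

Always $\vartheta_{i,k}\le\pi$ and $|\hat p_{i,k}-p_{i,k}|\le3i\ell$.
If~\eqref{eq:small} fails, these inequalities give (a) and (b), and they give
(c) for $c\le c_*/2$. Assume therefore~\eqref{eq:small}.

\textbf{Attitude.}
Combine Lemmas~\ref{lem:cov} and~\ref{lem:compare} with $m\le4i\tau/k$ and
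$H+1\le C\log(i+1)$.

\textbf{Position.}
Write $\E P_j=\gamma_jI$ and $w_j=R_{j,k}r_{j+1}$, and omit the index $k$.
Then
\begin{equation}
 \hat p_i-p_i=\sum_{j=1}^{i-1}\lambda_j(\hat R_jR_j^\top-P_j)w_j
 +\sum_{j=1}^{i-1}\lambda_j(P_j-\gamma_jI)w_j
 +\sum_{j=1}^{i-1}(\lambda_j\gamma_j-1)w_j ,
 \label{eq:split}
\end{equation}
with $1\le\lambda_j\le2$ and $|w_j|\le\ell$. By Lemma~\ref{lem:compare}, the
first sum has mean square at most $C(i\ell)^2\mathcal E_{i,k}$.

For any admissible motion, the triangle inequality bounds the mean square
of the second sum by $C(i\ell)^2\sigma^2(m+H+1)$. For exogenous motion the
$w_j$ are independent of the $P_j$. Condition on them and
use~\eqref{eq:cov}. The bound improves to
\[
 C\ell^2\sigma^2\sum_{j,j'<i}\Big(1+m+\log\frac{2i}{1+|j-j'|}\Big)
 \le C(i\ell)^2\sigma^2(1+m),
\]
because $\sum_{a=1}^i\log(2i/a)\le Ci$.

For the third sum, \eqref{eq:iso} and Lemma~\ref{lem:cov} give
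$0\le1-\gamma_j\le C\sigma^2(m+H+1)\le\frac14$. With unit weights,
\eqref{eq:small} yields
\[
 (1-\gamma_j)^2\le C\sigma^2m+C\sigma^4\log^2(i+1)
 \le C\sigma^2\big(m+\log(i+1)\big).
\]
With calibrated weights, apply Lemma~\ref{lem:compare} to the pure-noise
inputs, for which the integration error is zero. It gives
$|\gamma^*_{j,k}-\gamma_j|\le C\sigma$. Thus $\gamma^*_{j,k}\ge\frac12$ and
$|\lambda_j\gamma_j-1|\le C\sigma$. Inserting these bounds
in~\eqref{eq:split} proves (a)--(c).
\end{proof}

\begin{remark}
By~\eqref{eq:xi}, part (a) bounds the same error as~\eqref{eq:old}. In model
(I), the inequality $i\tau/k\le1+i\tau e^{1-k/(i\tau)}$ puts it in the same
form:
\[
 \E|\tilde\xi_{i,k}|^2\le
 C\sigma^2(1+i^2\ell^2)\big(i\tau\,e^{-k/(i\tau)}+\log(i+1)\big)+\tr N_i .
\]
This holds for every chain length and initial state, and also under
feedback. Condition~\eqref{eq:small} only separates two cases of the proof.
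\end{remark}

\section{Optimality and Discussion}
\label{sec:lower}

The pose filter ignores the translational velocity measurements. The
following example shows that, in the worst case over motions, neither those
measurements nor unlimited computation can improve its dependence on $n$
and $k$.

\subsection*{Example: The Planar Chain}

Take $n\ge2$, $S_i=I$, $z_i=(0,0,1)^\top$ and $r_i=(\ell,0,0)^\top$. Let the
noise covariances be exactly $\sigma_e^2$, $\sigma_\omega^2I$ and
$\sigma_v^2I$, with $\sigma_v>0$ and $0<\sigma_g\le\sigma_e\le1$. Put
\[
 \tau=\lceil\sigma_e/\sigma_g\rceil,\qquad
 \kappa=1+\ell^2\sigma_\omega^2/\sigma_v^2 .
\]
Let $\mathcal M$ be the class of smooth deterministic motions on $[0,t_k]$
with $|\omega_j|\le C_2/(\tau\dt)$ and $|v_j|\le C_2\ell/(\tau\dt)$, where
$C_2$ is a sufficiently large absolute constant. These speed limits do not
depend on $n$.

\begin{theorem}[Lower Bound]
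\label{thm:lower}
For this chain, either gyroscope model and any $k\ge1$, every possibly
randomised estimator based on the measurements up to $t_k$ satisfies
\begin{align*}
 \sup_{\mathcal M}\E|\hat p_{n,k}-p_{n,k}|^2&\ge\frac c\kappa(n\ell)^2
 \min\Big\{1,\ \sigma_e\sigma_g+\frac{\sigma_e^2n}{k}\Big\},\\
 \sup_{\mathcal M}\E\vartheta_{n,k}^2&\ge\frac c\kappa
 \min\Big\{1,\ \sigma_e\sigma_g\log(n+1)+\frac{\sigma_e^2n}{k}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
The two-point method is used \citep[Ch.~2]{tsybakov}. If two observation
laws have Kullback--Leibler divergence at most $\frac12$ and their targets
are at distance $\varrho$, then one of the two mean-square errors is at
least $\varrho^2/16$.

Divide time backwards from $t_k$ into \emph{periods} of $\tau$ samples.
Suppose that, during one period, two motions differ at link $j$ by at most
$a$ in $q_j$, by $a/(\tau\dt)$ in $\omega_j$, and by $\ell a/(\tau\dt)$ in
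$v_j$. By the formula for a Gaussian shift, that link and period contribute
at most
\begin{equation}
 a^2\Big(\frac{\tau}{\sigma_e^2}+\frac{\kappa}{\tau\sigma_g^2}\Big)
 \le\frac{3\kappa a^2}{\sigma_e\sigma_g}
 \label{eq:KL}
\end{equation}
to the divergence. This includes the continuous signal of model (I).

Describe a motion by its headings $\theta_j=q_1+\dots+q_j$, with
$\theta_0=0$. In complex notation, $p_j=\ell\sum_{0\le a<j}e^{\mathrm i\theta_a}$
and $v_j=e^{-\mathrm i\theta_j}\dot p_j$. The chain is \emph{folded} if
$\theta_j=\pi$ for odd $j$ and $\theta_j=0$ for even $j$.

\textbf{Step 1: A static bend.}
Compare $\theta_j=0$ with $\theta_j=j\mu$, where
$n\mu=\min\{1,\sigma_e\sqrt{n/k}\}$. The divergence is
$nk\mu^2/(2\sigma_e^2)\le\frac12$. The tip attitudes differ by $n\mu$. The tip
positions differ by at least $\ell\sum_{j<n}\sin(j\mu)\ge c\ell n^2\mu$. This
gives the term $\sigma_e^2n/k$ in both bounds.

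\textbf{Step 2: Unfolding.}
If $k<n\tau$, then $\sigma_e^2n/k\ge\sigma_e\sigma_g/2$, and Step~1 already
proves the position bound. Otherwise put $\nu=\lfloor n/2\rfloor$. Both
motions rest in the folded configuration until the last $2\nu$ periods.
These form stages $s=1,\dots,\nu$ of two periods each. Every change of
heading follows one fixed smooth ramp.

In the first period of stage $s$, the first motion rests, while the second
adds $\mu$ to every $\theta_j$ with $j\ge2s-1$. This part of the chain is
still folded, so it lies within distance $\ell$ of the pivot $p_{2s-1}$.

In the second period, both motions decrease $\theta_{2s-1}$ by $\pi$ and keep
the other headings fixed. For $j\ge2s$,
\[
 v_j=\mathrm i\ell\,\dot\theta_{2s-1}\,e^{\mathrm i(\theta_{2s-1}-\theta_j)} .
\]
The two motions differ by the same amount $s\mu$ in both headings in this
exponent. All their body twists therefore coincide during this period.

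Joint angles never differ by more than $\mu$. Thus~\eqref{eq:KL} applies
with $a=C\mu$ to $n$ links and at most $n$ periods. The divergence is at most
$\frac12$ for $n\mu=c\sqrt{\sigma_e\sigma_g/\kappa}$. At $t_k$ the headings
with $j<n$ are $0$ in the first motion and $\lceil j/2\rceil\mu$ in the
second. The tips are therefore at least $c\ell n^2\mu$ apart. Together with
Step~1, this proves the position bound.

\textbf{Step 3: A logarithmic twist.}
This is the classical logarithmic test function for a planar lattice. Put
$\nu=\lceil n/2\rceil$, and fix a smooth $f$ with $f(0)=1$ and $f=0$ on
$[1,\infty)$. The first motion stays folded. The second adds
\[
 \psi_s(t)=\mu f\Big(\frac{\log(1+\nu-s+(t_k-t)/(\tau\dt))}{\log(1+\nu)}\Big)
\]
to each $\theta_j$ with $\lceil j/2\rceil=s$; note that $\psi_0=0$. Paired
links remain antiparallel, so $|v_j|\le\ell|\dot\psi_s|$.

In the period numbered $u\ge0$ backwards from $t_k$, \eqref{eq:KL} applies to
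pair $s$ with
\[
 a=\frac{C\mu}{(1+\nu-s+u)\log(1+\nu)}\quad(u<s),\qquad a=0\quad(u\ge s).
\]
Summation bounds the divergence by
$C\kappa\mu^2/(\sigma_e\sigma_g\log(1+\nu))$. The tip attitudes differ by
$\mu$. Taking $\mu^2=\min\{1,c\,\sigma_e\sigma_g\log(n+1)/\kappa\}$ and
combining with Step~1 completes the proof.
\end{proof}

\begin{corollary}[Minimax Rates]
For this chain with integrating gyroscopes, the following hold for all
$k\ge1$, up to factors between $c/\kappa$ and $C$. The minimax mean-square
attitude error of the tip over $\mathcal M$ is
$\min\{1,\sigma_e\sigma_g\log(n+1)+\sigma_e^2n/k\}$. If
$\sigma_e\sigma_g\log(n+1)\le c$, the minimax mean-square position error is
\[
 (n\ell)^2\min\{1,\ \sigma_e\sigma_g+\sigma_e^2n/k\}.
\]
The filter with calibrated weights attains both rates. It meets the same
upper bounds on every spatial chain with $|r_i|\le\ell$ in exogenous motion.
Unit weights suffice when $\sigma_e\sigma_g\log^2(n+1)\le1$.
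\end{corollary}

\begin{proof}
The chosen $\tau$ gives $\sigma^2\le3\sigma_e\sigma_g$ and
$\sigma^2\tau\le5\sigma_e^2$. Apply Theorems~\ref{thm:main}
and~\ref{thm:lower}, together with $\vartheta_n\le\pi$ and
$|\hat p_n-p_n|\le3n\ell$.
\end{proof}

\begin{remark}
A single set of readings leaves a position error of order
$\sigma_e^2n^3\ell^2$ when $\sigma_e^2n\le1$. Filtering lowers this to
$\sigma_e\sigma_gn^2\ell^2$. For small $\sigma_e\sigma_g$ and fixed $\kappa$,
on the order of $n\tau$ samples are needed to reach that level.
Theorem~\ref{thm:lower} does not cover estimators that are also given the
applied wrenches or the initial state.
\end{remark}

\section{Conclusion}

Under independent Gaussian sensor noise, a base-to-tip filter of linear cost
admits a global mean-square bound containing no product of Adjoint norms.
Suppose in addition that the gyroscopes are integrating, the motion is
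exogenous, $\sigma_g\le\sigma_e$ and $\sigma_e\sigma_g\log(n+1)\le c$. The
steady-state mean-square tip error with calibrated weights is then at most
$C\sigma_e\sigma_g(n\ell)^2$, and the planar chain shows that this order is
optimal for fixed $\kappa$.

These guarantees concern the multiscale filter, not the IEKF cascade, and
their constants have not been optimised. Left open are the necessity of the
logarithm in the position bound under feedback, the sharp dependence on
integration error, and the case of drifting gyroscope biases.

\appendix

\section{Proof of Proposition~\ref{prop:level}}
\label{app:level}

In this appendix $C$ does not depend on $\delta$, $C_1$ or $c_1$. These three
constants are chosen in that order, with $\delta\le1$ small enough
for~\eqref{eq:lip} and $c_1$ small enough that $K\le1$.

\textbf{Step 1: Level zero.}
For $a'-a\le\tau$,
\[
 \Gamma_j(a,a')-I=\sum_{a<k\le a'}\Gamma_j(a,k-1)
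 \big[(Z^g_{j,k}-\E Z^g_{j,k})+(\E Z^g_{j,k}-I)\big].
\]
By Lemma~\ref{lem:inputs}, the first part is a martingale whose increments
are conditionally sub-Gaussian with parameter $C\sigma_g$. Multiplying the
bounds on their conditional moment generating functions bounds its $L^p$
norm by $C\sigma_g\sqrt{\tau p}$. By~\eqref{eq:iso}, the second part is at
most $C\tau\sigma_g^2\le C\sigma$. Hence
\begin{equation}
 \|\Gamma_j(a,a')-I\|_p\le C\sigma\sqrt p .
 \label{eq:Gamma}
\end{equation}
On a chain edge, replacing both factors $\Gamma$ by $I$ therefore changes
$M_e$ by at most $C\sigma\sqrt p$ in $L^p$. What remains is an average of
$\tau$ independent matrices of mean $I$. By~\eqref{eq:hoef} it is within
$C\sigma_e\sqrt{p/\tau}$ of $I$. Thus
$\|A^0_e\|_p\le C\|M_e-I\|_p\le C\sigma\sqrt p$, which settles $h=0$ for
large $C_1$.

Now let $h\ge1$, and assume the bound on $A^s$ for all $s<h$.

\textbf{Step 2: Nonlinear terms.}
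For $s<h$ one has $\|A^s_e\|_p\le2Kp$. One also has
$\|\min(|A^s_e|,\delta)\|_p\le2K\sqrt p$: use the hypothesis if
$K\sqrt p\le1$, and $\delta\le1$ otherwise. By~\eqref{eq:N},
\[
 \|\mathcal N_E(A^s)\|_p\le CK^2p,\qquad|\mathcal N_E(A^s)|\le C\delta^2 .
\]
Centring, locality, \eqref{eq:weights} and~\eqref{eq:bern} with $v=4a^2$ give
\[
 \|(Q^j\mathcal N(A^s))_e\|_p\le CK^2\sqrt p+C\min\{2^{-j}K^2p,\ 2^j\delta^2\}.
\]
The minima sum over $j\ge0$ to at most $CK\delta\sqrt p$. For
$1\le J\le s\le h$, consider the remainder
\[
 \mathcal R^{s,J}=A^s-Q^JA^{s-J}=\sum_{j=0}^{J-1}Q^j\mathcal N(A^{s-1-j}).
\]
It satisfies
\begin{equation}
 \|\mathcal R^{s,J}_e\|_p\le C(JK+\delta)K\sqrt p,\qquad
 \|\mathcal R^{s,J}_e\|_3\le CJK^2 .
 \label{eq:rem}
\end{equation}

\textbf{Step 3: Third moments.}
Let $\rho_s$ be the supremum of $|\E[X_1X_2X_3]|$ over all triples of scalar
coordinates of $A^s$, repetitions allowed. For $s<h$ one has
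$\rho_s\le CK^3$.

Such a moment is zero if one of the three edges shares no endpoint with the
other two. Given the first edge, only $C$ choices of the others can thus
contribute. By~\eqref{eq:weights}, the third moments of $Q^JA^{s-J}$ are at
most $C2^J2^{-2J}\rho_{s-J}$. By~\eqref{eq:bern}, its coordinates have $L^3$
norm at most $CK$. H\"older's inequality and~\eqref{eq:rem} then give
\[
 \rho_s\le C2^{-J}\rho_{s-J}+CJK^4,\qquad J\le s<h .
\]
Choose an absolute $J$ with $C2^{-J}\le\frac12$ and sum over $s$. This yields
\begin{equation}
 \sum_{s<h}\rho_s\le CK^3+ChK^4 .
 \label{eq:third}
\end{equation}

\textbf{Step 4: Variances.}
Let $v_s$ be the $\ell^2$ operator norm of the covariance of the field $A^s$.
Step~1 and locality give $v_0\le C\sigma^2$. Write
\[
 \Cov(A^{s+1})=Q\Cov(A^s)Q^\top+\Sigma_s .
\]
The entries of $\Sigma_s$ vanish unless the two coarse edges share an
endpoint. They are sums of expectations of products of $\mathcal N(A^s)$
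with $QA^s$ or with $\mathcal N(A^s)$. By~\eqref{eq:N}, each is at most
$C\rho_s+C\delta^{-1}K^4$ in absolute value. Since $Q$ has norm at most one
on $\ell^2$,
\[
 v_{s+1}\le v_s+C\rho_s+C\delta^{-1}K^4,\qquad s<h .
\]
Together with~\eqref{eq:third}, this gives
\begin{equation}
 v_s\le C\sigma^2\big(1+C_1^3\sigma+\delta^{-1}C_1^4h\sigma^2\big)
 \le C_0\sigma^2,\qquad s\le h .
 \label{eq:var}
\end{equation}
Here $C_0$ is independent of $\delta$ and $C_1$, once $c_1$ is small enough
in terms of them.

\textbf{Step 5: Closing the induction.}
Take $J=\min\{h,\lceil2\log_2(1/\sigma)\rceil\}$. If $J=h$,
then~\eqref{eq:hoef} gives $\|(Q^hA^0)_e\|_p\le C\sigma\sqrt p$. Otherwise
$2^{-J}\le\sigma^2$. Apply~\eqref{eq:bern} with $a=2K$ and $v=C_0\sigma^2$,
which is allowed by~\eqref{eq:var} when $C_1^2\ge C_0$. In both cases,
\[
 \|(Q^JA^{h-J})_e\|_p\le C\sigma\sqrt p+CK^3p .
\]
Adding~\eqref{eq:rem} gives
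\[
 \|A^h_e\|_p\le C\big(C_1^{-1}+\delta+JK\big)K\sqrt p+CK^3p .
\]
Choose $\delta$ and $C_1$ so that $C(C_1^{-1}+\delta)\le\frac12$. Since
$JK\le C_1\sigma(1+2\log_2(1/\sigma))$, a sufficiently small $c_1$ ensures
$CJK\le\frac12$ and $CK\le1$. The right side is then at most
$K\sqrt p+K^2p$. \qed

\section{Constant Gyroscope Biases}

Suppose that the signal of model (I) has drift $\omega_i+\mathbf b_i$. The
constant $\mathbf b_i$ is unknown and lies in the ball of known radius
$\bar b$ about the origin. Subtract an estimate $\hat{\mathbf b}_i$,
initially zero, before forming $Y^g_{i,k}$. At each even step $k$, compute
\[
 \Lambda=(Y^e_{i,k})^\top(Y^g_{i-1,k})^\top Y^e_{i,k-1}Y^g_{i,k},\qquad
 [u]^\times=\tfrac12(\Lambda-\Lambda^\top),
\]
with $Y^g_{0,k}=I$. Then replace $\hat{\mathbf b}_i$ by the projection of
$\hat{\mathbf b}_i+u/(k\dt)$ onto the ball. This Robbins--Monro update
preserves the linear cost and the direction of information flow.

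\begin{proposition}
Suppose that the motion is exogenous, that $|\omega_i|\le\bar\omega$, and
that $(\bar\omega+\bar b)\dt\le c$. Then parts (a)--(c) of
Theorem~\ref{thm:main} hold with an integration error satisfying
$\epsilon_{i,k}\to0$ as $k\to\infty$, for each $i$.
\end{proposition}

\begin{proof}
Put $\tilde{\mathbf b}_i=\mathbf b_i-\hat{\mathbf b}_i$ and
$\tilde{\mathbf b}_0=0$. Define $Z^g$ from the unbiased signal and
$\bar Z^g$ from the compensated one. Lemma~\ref{lem:inputs} is unchanged.
The proof of Theorem~\ref{thm:main} uses the rotations $\bar Z^g$ only
through $\epsilon_{i,k}$, so it still applies.

The two integrations satisfy
$d(\bar YY^\top)=\bar Y[\tilde{\mathbf b}_i]^\times Y^\top dt$. Hence
$|\bar Z^g_{i,k}-Z^g_{i,k}|\le\sqrt2\,\dt\,|\tilde{\mathbf b}_i|$. The window
defining $\epsilon_{i,k}$ has fixed length, so it suffices to prove that
$\|\tilde{\mathbf b}_i\|_2\to0$ for each $i$.

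Condition on the motion and on the noise up to $t_{k-2}$. The four factors
of $\Lambda$ are then independent. The mean of each is a fixed positive
scalar times its value without white noise. The noiseless integration of
$\omega_i+\tilde{\mathbf b}_i$ over one step equals
\[
 R_{i,k-1}^\top R_{i,k}\Big(I+\dt[\tilde{\mathbf b}_i]^\times
 +O\big(\dt^2(\bar\omega+\bar b)|\tilde{\mathbf b}_i|\big)\Big).
\]
Without noise and bias errors, $\Lambda=I$. The conditional mean of $u$ is
therefore $\mu_i\dt(\tilde{\mathbf b}_i+\zeta)$, where $\mu_i\in(0,1]$ is
constant and $|\zeta|\le\frac14|\tilde{\mathbf b}_i|+C|\tilde{\mathbf b}_{i-1}|$.

The projection does not increase the error, and $|u|\le1$. Writing
$a_{i,k}=\E|\tilde{\mathbf b}_i|^2$ after step $k$ and using Young's
inequality gives
\[
 a_{i,k}\le\Big(1-\frac{\mu_i}{k}\Big)a_{i,k-2}
 +\frac Ck\,a_{i-1,k-2}+\frac1{(k\dt)^2}.
\]
Since $\sum1/k$ diverges over even $k$, the limit $a_{i-1,k}\to0$ implies
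$a_{i,k}\to0$. Induction from the base completes the proof.
\end{proof}

\end{document}
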